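# Shuffled Mini-Batch Primal Methods for SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantee of Pegasos, the standard stochastic subgradient method for SVMs, assumes independent sampling. Implementations usually sweep through shuffled data instead. We determine whether the guarantee survives this change. With a fresh shuffle in every epoch it does, up to a constant factor and for any number of epochs, and so does the mini-batch speedup governed by the spectral norm of the data. With a single shuffle it fails: on a simple data set, $K$ epochs leave suboptimality $\Omega(1/\sqrt K)$, against $O(1/K)$ for reshuffling. Up to logarithms, reusing a shuffle never costs more than a factor $K^{2/3}$, and sweeping back and forth attains this factor.

## 1. Introduction

Pegasos (Shalev-Shwartz et al., 2011) trains an SVM with regularization parameter $\lambda$ to expected suboptimality $O(1/(\lambda T))$ in $T$ steps, when its iterates are suitably averaged. The analysis draws every example independently. In practice the $n$ examples are shuffled and then read sequentially for $K$ epochs. The shuffle may be redrawn in each epoch or, since shuffling a large data set is expensive, drawn only once.

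Shalev-Shwartz et al. tried both variants and found that they work well. Whether either keeps the guarantee over many epochs has remained open. The hinge loss is not smooth, and the known worst-case bounds for shuffled non-smooth optimization lose a power of $n$.

We answer the question for both variants. To handle mini-batches, we extend a bound of Takáč et al. (2013). They observed that a hinge subgradient is an average of examples with coefficients in $\{0,1\}$. On a random subset of size $b$, such an average has size $O(\sigma+1/\sqrt b)$ whatever the coefficients are, where $\sigma$ is the normalized spectral norm of the data. They used this to analyze parallel speedups under independent sampling. We let the coefficients depend on the subset, using a standard Rademacher estimate that we also apply to the unread part of an epoch.

In Section 3 this shows that reshuffled Pegasos has the same guarantee as independently sampled Pegasos, for every mini-batch size (Theorem 1).

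Section 4 concerns a single shuffle. Repeating the same order can lose a factor $\sqrt K$ (Theorem 2). The loss is always $\tilde O(K^{2/3})$, and a large loss requires a large spectral norm (Theorem 3). The exponent $2/3$ is attained if the order is reversed after each epoch (Theorem 4). For $b=1$, the worst-case factor multiplying $1/(\lambda nK)$ is as follows. The lower bounds hold for $K$ up to a constant times $n$.

| Order of the examples | Upper bound | Lower bound |
|---|---|---|
| fresh shuffle in each epoch | $O(1)$ | |
| one shuffle, repeated | $\tilde O(K^{2/3})$ | $\Omega(K^{1/2})$ |
| one shuffle, alternating direction | $\tilde O(K^{2/3})$ | $\tilde\Omega(K^{2/3})$ |

We do not determine the exact exponent in the middle row.

**Related Work.** For smooth losses, reshuffling is known to be competitive with independent sampling (Nagaraj et al., 2019; Liu, 2026). For quadratics, reversing the order in alternate epochs improves the rate (Rajput et al., 2022). These results do not cover the hinge loss.

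For general convex Lipschitz losses, independent sampling has rate $(nK)^{-1/2}$. Koren et al. (2022) prove the rates $n^{-1/4}K^{-1/2}$ for reshuffling and $(nK)^{-1/4}$ for a single shuffle with $K\le n$; see arXiv:2612.42798 for a recent account. Their lower bound does not use linear predictors, and it does not distinguish the two kinds of shuffling. Liu and Zhou (2025) treat last iterates and strongly convex objectives, again losing a power of $n$. Cai et al. (2024) give data-dependent bounds for non-smooth linear prediction, which in the worst case match those for an arbitrary order.

Two earlier arguments are close to our proof of Theorem 1. Shamir (2016) uses Rademacher complexity to analyze one shuffled pass for linear predictors; his result for strongly convex objectives assumes smoothness. Amir et al. (2022) localize Rademacher complexity around a reference trajectory to study the generalization of gradient descent. We combine these two devices within each epoch.

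## 2. Support Vector Machines

We absorb the labels into the examples $x_1,\dots,x_n$ and assume $\|x_i\|\le1$, $n\ge2$ and $0<\lambda\le1$. The objective is
$$P(w)=\frac1n\sum_{i=1}^n[1-\langle w,x_i\rangle]_++\frac\lambda2\|w\|^2,$$
with minimizer $w^*$ and minimum $P^*$. Let $X=[x_1,\dots,x_n]$, and let $\sigma^2\in[1/n,1]$ be an upper bound on $\|X\|^2/n$. Then
$$\Big\|\frac1n\sum_i\gamma_ix_i\Big\|\le\sigma\qquad\text{for all }\gamma\in[-1,1]^n.\tag{1}$$
We write $A\in\mathrm{Rand}(b)$ for a uniformly random set of $b$ indices, and $L=\lceil\log_2n\rceil$. The symbol $\lesssim$ hides absolute constants.

> **Algorithm 1: Pegasos with shuffled mini-batches**
>
> **Input:** a batch size $b$ dividing $n$, and orders $\pi_0,\dots,\pi_{K-1}$ of the examples. Put $N=n/b$ and $T=KN$, and assume $T$ is even.
>
> Cut the orders into consecutive batches $A_0,\dots,A_{T-1}$, and set $w_0=0$.
>
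> **For** $t=0,\dots,T-1$, with $\chi_{t,i}=\mathbf 1\{\langle w_t,x_i\rangle<1\}$:
> $$w_{t+1}=\frac{t}{t+1}w_t+\frac1{\lambda(t+1)b}\sum_{i\in A_t}\chi_{t,i}x_i .$$
> **Output:** $\bar w=\frac2T\sum_{t=T/2}^{T-1}w_t$.

A change of variables makes the step size constant. By the optimality conditions, there are $\alpha_i\in[0,1]$ with
$$c:=\lambda w^*=\frac1n\sum_i\alpha_ix_i .$$
Writing $\mu_i=\lambda(\langle w^*,x_i\rangle-1)$, they satisfy $\alpha_i=1$ if $\mu_i<0$ and $\alpha_i=0$ if $\mu_i>0$. Define
$$r_i(z)=[-z]_++\alpha_iz,\qquad h_{t,i}(e)=r_i(\langle e,x_i\rangle+t\mu_i),$$
$$\xi_i=\alpha_ix_i-c,\qquad \varphi_{t,i}(e)=h_{t,i}(e)-\langle\xi_i,e\rangle .$$
Each $r_i$ is convex, nonnegative and 1-Lipschitz. For $t\ge0$ we have $h_{t,i}(0)=0$, and $h_{t,i}(e)$ is nonincreasing in $t$. Also $\sum_i\xi_i=0$ and $\sum_i\|\xi_i\|^2\le n$. Hence $h_{t,i}$ and $\varphi_{t,i}$ have the same average over $i$, which we call $h_t$. By (1), $h_t$ is $\sigma$-Lipschitz. We write $\varphi_{t,A}$ for the average of $\varphi_{t,i}$ over $i\in A$.

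The *scaled error* $e_t=\lambda t(w_t-w^*)$ starts at $e_0=0$ and satisfies
$$e_{t+1}=e_t-g_t,\qquad g_t=c-\frac1b\sum_{i\in A_t}\chi_{t,i}x_i\in\partial\varphi_{t,A_t}(e_t).$$
Thus $\|g_t\|\le2$, and for every vector $u$,
$$\|e_{t+1}-u\|^2\le\|e_t-u\|^2+2\big[\varphi_{t,A_t}(u)-\varphi_{t,A_t}(e_t)\big]+\|g_t\|^2.\tag{2}$$

Expanding $P$ around $w^*$ gives
$$P(w)-P^*=\frac1n\sum_ir_i(\langle w,x_i\rangle-1)+\frac\lambda2\|w-w^*\|^2.\tag{3}$$
At $w_t$ this equals $\frac1{\lambda t}\big[h_t(e_t)+\|e_t\|^2/(2t)\big]$. By convexity,
$$P(\bar w)-P^*\le\frac4{\lambda T^2}\sum_{t=T/2}^{T-1}\Big[h_t(e_t)+\frac{\|e_t\|^2}T\Big].\tag{4}$$

## 3. Mini-Batches Drawn by Reshuffling

In this section the orders are independent and uniform. Within an epoch, the iterate depends on which examples remain unread. We therefore need a bound for random subsets that allows the test vector to depend on the subset. The following is a standard Rademacher estimate, stated in a convenient form.

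**Lemma 1.** *Let $(\psi_j,z_j)$, $j=1,\dots,m$, be random pairs, either independent or drawn without replacement from a finite list. Suppose that $\psi_j$ is 1-Lipschitz, $\psi_j(0)=0$ and $\|z_j\|\le\varrho$. For deterministic $u$ put*
$$Z(u)=\sum_j\big[\psi_j(\langle u,z_j\rangle)-\mathbb E\psi_j(\langle u,z_j\rangle)\big].$$
*Then every random vector $\hat u$, however it depends on the pairs, satisfies*
$$|\mathbb EZ(\hat u)|\le2\varrho\sqrt{m\,\mathbb E\|\hat u\|^2}.$$

*Proof.* For $\kappa>0$ we have $\mathbb EZ(\hat u)\le\kappa\,\mathbb E\|\hat u\|^2+\mathbb ES$, where $S=\sup_u[Z(u)-\kappa\|u\|^2]$.

Suppose first that the pairs are independent, and let $\varepsilon_j$ be independent uniform signs. We use the contraction inequality in the form of Meir and Zhang (2003): for any functions $F$ and $a_j$,
$$\mathbb E_\varepsilon\sup_u\Big[F(u)+\sum_j\varepsilon_j\psi_j(a_j(u))\Big]\le\mathbb E_\varepsilon\sup_u\Big[F(u)+\sum_j\varepsilon_ja_j(u)\Big].$$
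Symmetrization followed by contraction gives
$$\mathbb ES\le\mathbb E\sup_u\Big[2\sum_j\varepsilon_j\langle u,z_j\rangle-\kappa\|u\|^2\Big]=\frac1\kappa\,\mathbb E\Big\|\sum_j\varepsilon_jz_j\Big\|^2\le\frac{m\varrho^2}\kappa .$$

Sampling without replacement cannot increase $\mathbb ES$, as in Hoeffding (1963). To see this, draw $m$ items with replacement and extend their support uniformly to an $m$-set $A$. Given $A$, the vector of counts has mean $\mathbf 1_A$, and $S$ is convex in that vector. Jensen's inequality applies.

Optimize over $\kappa$, and repeat the argument with $-\psi_j$. ∎

Our first use of Lemma 1 extends Lemma 2 of Takáč et al. (2013) to coefficients chosen after the batch.

**Lemma 2.** *Let $A\in\mathrm{Rand}(b)$, let $\gamma\in[-1,1]^n$ depend arbitrarily on $A$, and put $u=\frac1b\sum_{i\in A}\gamma_ix_i$. Then $(\mathbb E\|u\|^2)^{1/2}\le\sigma+2/\sqrt b$.*

*Proof.* We have $\|u\|^2\le\frac1b\sum_{i\in A}|\langle u,x_i\rangle|$. By (1), $\frac1n\sum_i|\langle u,x_i\rangle|\le\sigma\|u\|$. Lemma 1 with $\psi=|\cdot|$ now gives $\mathbb E\|u\|^2\le(\sigma+2/\sqrt b)(\mathbb E\|u\|^2)^{1/2}$. ∎

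Put $G=2\sigma+2/\sqrt b$. Since $\|c\|\le\sigma$, Lemma 2 gives $\mathbb E\|g_t\|^2\le G^2$. It remains to control the bias
$$\delta_t=\mathbb E\big[h_t(e_t)-\varphi_{t,A_t}(e_t)\big],$$
which would be zero under independent sampling.

**Lemma 3.** *The sum of $\delta_t$ over any initial part of an epoch is at most $9G^2N$.*

*Proof.* Let the epoch start at step $t_0$. Define a full-batch reference path by
$$\rho_{t_0}=e_{t_0},\qquad\rho_{t+1}=\rho_t-\bar g_t,\qquad\bar g_t\in\partial h_t(\rho_t),$$
using a fixed rule to select subgradients. This path is independent of the current epoch's order. Let $M^2$ be the largest value of $\mathbb E\|e_t-\rho_t\|^2$ in the epoch. We bound the bias in terms of $M$, and then $M$ in terms of the bias.

At step $t=t_0+j$, let $B$ be the set of the $b(N-j)$ unread examples. Given the past, $A_t$ is a uniform $b$-subset of $B$. Given the earlier epochs, $B$ is uniform and $\rho_t$ is fixed. Therefore
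$$\delta_t=\mathbb E\big[(h_t-\varphi_{t,B})(e_t)-(h_t-\varphi_{t,B})(\rho_t)\big].$$
Now $\varphi_{t,i}(e)=[-\langle e,x_i\rangle-t\mu_i]_++\langle c,e\rangle+\alpha_it\mu_i$. The last two terms cancel in the expression for $\delta_t$. What is left for example $i$ is a 1-Lipschitz function of $\langle e_t-\rho_t,x_i\rangle$ that vanishes at zero. Applying Lemma 1 conditionally on the earlier epochs, and then Jensen's inequality, gives
$$\delta_t\le\frac{2M}{\sqrt{b(N-j)}} .$$
Every partial sum of the $\delta_t$ is thus at most $4M\sqrt{N/b}\le2MG\sqrt N$.

On the other hand, convexity gives
$$\langle g_t-\bar g_t,\,e_t-\rho_t\rangle\ge(\varphi_{t,A_t}-h_t)(e_t)-(\varphi_{t,A_t}-h_t)(\rho_t),$$
and the right side has mean $-\delta_t$. Since $\|\bar g_t\|\le\sigma\le G/2$,
$$\mathbb E\|e_{t+1}-\rho_{t+1}\|^2\le\mathbb E\|e_t-\rho_t\|^2+2\delta_t+\tfrac94G^2 .$$
Summing yields $M^2\le4MG\sqrt N+\frac94G^2N$, so $M\le\frac92G\sqrt N$. Substitute this in the bound on the partial sums. ∎

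**Theorem 1.** *With independent uniform orders, for every data set, batch size and number of epochs,*
$$\mathbb EP(\bar w)-P^*\le\Big(\sigma+\frac1{\sqrt b}\Big)^2\,\frac{304}{\lambda T}.$$

*Proof.* Sum (2) with $u=0$ and apply Lemma 3. For every $\tau\le T$,
$$\mathbb E\|e_\tau\|^2+2\sum_{t<\tau}\mathbb Eh_t(e_t)\le2\sum_{t<\tau}\delta_t+G^2T\le19G^2T .$$
By (4), the expected suboptimality is at most $76G^2/(\lambda T)$. ∎

**Parallelization speedup.** For independent batches, Takáč et al. prove the bound $\frac{\beta_b}b\cdot\frac{30}{\lambda T}$, where $\beta_b=1+\frac{(b-1)(n\sigma^2-1)}{n-1}$. Since $\beta_b\ge\max\{1,b\sigma^2\}$, we have $(\sigma+1/\sqrt b)^2\le4\beta_b/b$. Reshuffling therefore preserves their guarantee up to a constant, including the linear speedup for $b\le1/\sigma^2$.

## 4. Reusing a Single Shuffle

Lemma 3 needs each epoch's starting point to be independent of its order. This fails once a shuffle is reused. From now on $b=1$, so $T=nK$.

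### 4.1 Naive Reuse

Consider examples with one shared feature and one private feature each. Let $n$ be even, let $f_0,\dots,f_n$ be orthonormal, and let $\zeta_1,\dots,\zeta_n$ be signs that sum to zero. Set
$$x_j=\frac{\zeta_jf_0+f_j}{\sqrt2},\qquad\lambda=\frac1{4n}.\tag{5}$$
The optimality conditions hold with $\alpha_j=\frac12$ and $\mu_j=0$, so $r_j(z)=|z|/2$. Here $1/(\lambda T)=4/K$, so reshuffling has error $O(1/K)$.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for even $K$ with $C\le K\le n/C$. On the data (5), if one uniform order is used in every epoch, then*
$$\mathbb EP(\bar w)-P^*\ge\frac{\sqrt K}{C\lambda T}=\frac4{C\sqrt K}.$$

The reason is that a stretch of $J$ consecutive examples has a sign imbalance of about $\sqrt J$, which recurs in every epoch. For $J$ of order $K$, the $J$ private weights in the stretch must absorb the accumulated imbalance $K\sqrt J$. Each then has scaled error about $\sqrt K$.

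To make this precise, number the examples in shuffled order. Then $\zeta$ is a uniformly random balanced sign sequence. For later use, we allow each epoch $k$ to run forward ($\epsilon_k=1$) or backward ($\epsilon_k=-1$). Write
$$\sqrt2\,e_t=v_tf_0+\sum_j\zeta_js_{t,j}f_j,\qquad s_j^k=s_{kn,j}.$$
Here $\zeta_js_{t,j}$ is the number of margin violations by example $j$ before step $t$, minus $t/(2n)$. Hence $|s_{t,j}-s_j^k|\le1$ throughout epoch $k$.

Suppose example $j$ is read at step $t$ of epoch $k$. Put
$$v_j^k=v_t,\qquad z_j^k=v_j^k+s_j^k,\qquad d_j^k=\zeta_j(\chi_{t,j}-\tfrac12).$$
Since $\langle e_t,x_j\rangle=\zeta_j(v_t+s_{t,j})/2$, we have $2d_j^k(v_t+s_{t,j})=-|v_t+s_{t,j}|$. Therefore
$$v_{t+1}=v_t+d_j^k+\tfrac12\zeta_j,\qquad s_j^{k+1}=s_j^k+d_j^k,\qquad2d_j^kz_j^k\le2-|z_j^k|.\tag{6}$$

Let $a_j^k$ be the value of $v$ when epoch $k$ passes between positions $j-1$ and $j$. Define
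$$F_j^k=\sum_{k'<k}\epsilon_{k'}a_j^{k'},\qquad\Phi_j=\max_{k\le K}|F_j^k|.$$
By (6), $\epsilon_k(a_{j+1}^k-a_j^k)=s_j^{k+1}-s_j^k+\zeta_j/2$. Summing over epochs gives the conservation law
$$s_j^k+\tfrac k2\zeta_j=F_{j+1}^k-F_j^k.\tag{7}$$

**Lemma 4.** *Let $K\ge1200$ be even and $\nu\ge1$. Suppose a random set $\mathcal G\subseteq\{1,\dots,n\}$ satisfies $\Pr(j\notin\mathcal G)\le4/K$ for all $j$, and*
$$\mathbb E\sum_{j\in\mathcal G}\Phi_j\le nK\nu .$$
*If $J=\lceil(128\nu)^2\rceil\le n/4$, then*
$$\mathbb EP(\bar w)-P^*\ge\frac1{4\lambda T}\Big(\frac K{64\sqrt J}-1\Big).$$

*Proof.* Let $\bar v$ and $\bar s_j$ be the averages of $v_t$ and $s_{t,j}$ over $T/2\le t<T$, with weights proportional to $1/t$. The unnormalized weights $2/(Tt)$ sum to at least $1/T$, so (3) gives
$$P(\bar w)-P^*\ge\frac1{4\lambda Tn}\sum_j|\bar v+\bar s_j|.\tag{8}$$

For $1\le j\le n-2J$, put $Y_j=\frac12\sum_{l=j}^{j+J-1}(\zeta_l-\zeta_{l+J})$. By (7),
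$$\sum_{l=j}^{j+J-1}(s_l^k-s_{l+J}^k)=-kY_j-\big(F_j^k-2F_{j+J}^k+F_{j+2J}^k\big).$$
Only epochs with $k\ge K/2$ enter the average, and $\bar v$ cancels between the two windows. Hence
$$\sum_{l=j}^{j+2J-1}|\bar v+\bar s_l|\ge\frac K2|Y_j|-\big(\Phi_j+2\Phi_{j+J}+\Phi_{j+2J}\big)-2J.\tag{9}$$

Swapping $\zeta_l$ with $\zeta_{l+J}$ preserves the law of $\zeta$. Given the number $W\le J$ of unequal pairs, $Y_j$ is therefore a sum of $W$ independent signs. Also $\mathbb EW\ge J/2$. Such a sum has mean absolute value at least $\sqrt{W/2}$ (Szarek, 1976), and $\sqrt{W/2}\ge W/\sqrt{2J}$. Thus
$$\mathbb E|Y_j|\ge\sqrt{J/8},\qquad\mathbb EY_j^2\le J.$$
Let $E_j$ be the event that $j$, $j+J$ and $j+2J$ all lie in $\mathcal G$. By Cauchy–Schwarz,
$$\mathbb E\big[|Y_j|\mathbf 1_{E_j}\big]\ge\sqrt{J/8}-\sqrt{12J/K}\ge\sqrt J/4 .$$

Multiply (9) by $\mathbf 1_{E_j}$ and sum over the at least $n/2$ values of $j$:
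$$2J\,\mathbb E\sum_l|\bar v+\bar s_l|\ge\frac{nK\sqrt J}{16}-4nK\nu-2Jn\ge\frac{nK\sqrt J}{32}-2Jn .$$
Now apply (8). ∎

*Proof of Theorem 2.* All epochs run forward, so $a_j^k=v_j^k$. We verify the hypotheses of Lemma 4 with $\nu=O(\sqrt K)$.

Reading indices modulo $n$, split the signs into a slow part and a fast part:
$$p_j=\frac1{2K}\sum_{l=0}^{K-1}\zeta_{j-l},\qquad q_j=\frac12\sum_{l=1}^{K}\Big(1-\frac lK\Big)\zeta_{j-l}.$$
Then $\zeta_j/2=p_j+q_{j+1}-q_j$ and $|p_j|\le\frac12$. Distinct signs are negatively correlated, so $\mathbb Ep_j^2\le1/(4K)$ and $\mathbb Eq_j^2\le K/4$. Let $\mathcal G=\{j:|p_j|\le\frac14\}$. Chebyshev's inequality gives $\Pr(j\notin\mathcal G)\le4/K$.

Track the energy $(v-q_j)^2+\sum_ls_l^2$. Here $j$ is the next example to be read, and $s_l$ changes from $s_l^k$ to $s_l^{k+1}$ when $l$ is read. Reading $j$ adds $d_j^k+p_j$ to $v-q$. By (6), the energy changes by
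$$2d_j^k(z_j^k-q_j)+2p_j(z_j^k-s_j^k-q_j)+(d_j^k+p_j)^2+\tfrac14,$$
which is at most
$$-(1-2|p_j|)\,|z_j^k|-2d_j^kq_j-2p_js_j^k-2p_jq_j+4 .$$

Put $M=\max_{k\le K}\|s^k\|$ and $\Gamma=\|q\|+K\|p\|+\sqrt{nK}$, so that $\mathbb E\Gamma^2\lesssim nK$. The initial energy is $q_1^2$, and $\sum_{k'<k}d_j^{k'}=s_j^k$. Summing over the first $k$ epochs gives
$$\|s^k\|^2+\sum_{k'<k}\sum_j(1-2|p_j|)\,|z_j^{k'}|\le2\Gamma M+4\Gamma^2 .$$
It follows that $M\le4\Gamma$ and $\sum_k\sum_{j\in\mathcal G}|z_j^k|\le24\Gamma^2$.

Finally, $\Phi_j\le\sum_k(|z_j^k|+|s_j^k|)$, so
$$\mathbb E\sum_{j\in\mathcal G}\Phi_j\lesssim nK+K\sqrt n\,\mathbb EM\lesssim nK^{3/2}.$$
For $C$ large enough, Lemma 4 applies with $J=O(K)$ and gives the theorem. ∎

### 4.2 Safe Guarantees

The next result limits the damage that reuse can do. Its first part allows any dependence between the epochs. Put
$$R=L^2+(KL)^{2/3}.$$

**Theorem 3.** *Let $b=1$, and let $i_t$ be the example read at step $t$.*

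*(a) If each order $\pi_k$ is uniformly distributed, then*
$$\mathbb EP(\bar w)-P^*\lesssim\frac R{\lambda T}\qquad\text{and}\qquad\frac1T\sum_{t<T}\mathbb Eh_{t,i_t}(e_t)\lesssim L\sqrt R .$$

*(b) For arbitrary orders, $P(\bar w)-P^*\lesssim\dfrac{n\sigma^2L}{\lambda T}$.*

The proof is in the appendix. Part (a) applies Lemma 1 to stretches of all dyadic lengths at once. Part (b) is a spectral bound in the spirit of Cai et al. (2024). It shows that for nearly orthogonal data, where $n\sigma^2=O(1)$, no order costs more than a logarithmic factor. The data (5) are at the other extreme, with $\sigma^2>\frac12$.

### 4.3 Alternating Reuse

Reversing the order after each epoch helps on quadratic objectives (Rajput et al., 2022). For SVMs it is, up to logarithms, the worst way to reuse a uniform shuffle.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for even $K$ with $CL^2\le K\le n/C$. On the data (5), if one uniform order is swept alternately forward and backward, then*
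$$\mathbb EP(\bar w)-P^*\ge\frac{K^{2/3}}{CL^{4/3}\,\lambda T}.$$

*Proof.* Now $\epsilon_k=(-1)^k$. One step changes $v$ by at most 1, so $|a_j^k-(z_j^k-s_j^k)|\le1$. Since $s_j^0=0$ and $|s_j^{k+1}-s_j^k|=\frac12$, every alternating partial sum of the $s_j^k$ is at most $K$ in absolute value. Hence
$$\Phi_j\le\sum_k|z_j^k|+2K .$$
At the step $t$ where $j$ is read in epoch $k$, we have $|z_j^k|\le4h_{t,j}(e_t)+1$. The second bound of Theorem 3(a) therefore gives $\mathbb E\sum_j\Phi_j\lesssim nKL\sqrt R$.

Since $K\ge L^2$, we may apply Lemma 4 with $\mathcal G=\{1,\dots,n\}$ and $\nu=O(L^{4/3}K^{1/3})$. For $C$ large enough, $K\le n/C$ ensures $J\le n/4$, and $K\ge CL^2$ ensures $K/(64\sqrt J)\ge2$. ∎

## 5. Conclusion

**Contribution.** The $O(1/(\lambda T))$ guarantee of Pegasos holds under reshuffling, and fails by a polynomial factor under a single shuffle. Among all schemes in which each epoch is uniformly ordered, the worst loss is $\tilde\Theta(K^{2/3})$ in the range of Theorem 4.

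**Role of the spectral norm.** Takáč et al. (2013) showed that the spectral norm measures the interaction between examples processed together. It also limits the interaction between examples processed one after another. Reshuffling keeps that interaction from accumulating across epochs, even when the spectral norm is large.

**Limitations.** For a repeated order, the worst-case exponent of $K$ lies between $1/2$ and $2/3$, and we have not closed this gap. The lower bounds concern the Pegasos step sizes, $\lambda=1/(4n)$ and $K\lesssim n$. They are worst-case statements, and we report no experiments on how often the effect arises in real data.

## Appendix A. Proof of Theorem 3

### A.1 Uniform Orders

We bound the loss, the size of the scaled error and its oscillation in terms of one another.

**A random clock.** For each epoch $k$, draw $n$ independent uniform points in $[k,k+1)$, independently of everything else. Assign them in increasing order to the steps of that epoch. Let $U_{k,i}$ be the time assigned to example $i$. Since $\pi_k$ is uniform, $U_{k,1},\dots,U_{k,n}$ are independent and uniform for each fixed $k$.

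Let $\tau(s)$ count the points strictly before time $s\in\mathbb R$, and put $e(s)=e_{\tau(s)}$. For $s\le K$ define
$$u(s)=\big(e(s),\ \tau(s)-n[s]_+\big),\qquad\tilde x_i=(x_i,\mu_i).$$
Then $\|\tilde x_i\|^2\le5$, and
$$\ell_i(s):=h_{\tau(s),i}(e(s))=r_i\big(\langle u(s),\tilde x_i\rangle+n[s]_+\mu_i\big).$$
Both $u(s)$ and $\ell_i(s)$ vanish for $s\le0$. For a lag $q\in[0,1]$, set
$$O_q=\frac1T\,\mathbb E\sum_{k,i}\ell_i(U_{k,i}-q),\qquad H=\frac1T\,\mathbb E\sum_i\int_0^K\ell_i(s)\,ds,$$
$$D^2=\frac1K\,\mathbb E\int_0^K\|e(s)\|^2ds,\qquad V=1+\sup_{0<\delta\le1}\frac1{T\delta}\,\mathbb E\int_0^K\|u(s)-u(s-\delta)\|^2ds .$$
The quantity $V$ is finite, because steps are bounded and the number of points in an interval of length $\delta$ has second moment at most $n\delta+(n\delta)^2$.

The clock $\tau$ is independent of the run, and it spends expected time at least $1/(n+1)$ at each value $t<T$ within $[0,K]$. Hence (4) gives
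$$\mathbb EP(\bar w)-P^*\le\frac8{\lambda T}\Big(H+\frac{D^2}T\Big).\tag{10}$$

**Haar expansion.** Fix $q$. For $s\in[k,k+1)$ write
$$u(s-q)=a_k+\sum_Ia_I\eta_I(s)+\mathrm{rem}(s).$$
Here $a_k$ is the mean of $u(\cdot-q)$ over the epoch. The sum is over its dyadic subintervals $I$ of lengths $1,\frac12,\dots,2^{-(L-1)}$. The function $\eta_I$ is $-1$ on the left half of $I$, $+1$ on the right half, and zero elsewhere, and $a_I=|I|^{-1}\int u(s-q)\eta_I(s)\,ds$.

With $\delta=|I|/2$, Cauchy–Schwarz gives
$$\|a_I\|^2\le\frac1{4\delta}\int_{\text{right half of }I}\|u(s-q)-u(s-q-\delta)\|^2ds .$$
Also $\tau(s)$ has mean $n[s]_+$ and variance at most $n$. Summing over all epochs, for each level $l<L$,
$$\sum_{|I|=2^{-l}}\mathbb E\|a_I\|^2\le TV,\qquad\sum_k\mathbb E\|a_k\|^2\le K(D^2+n).\tag{11}$$

The truncated expansion equals the average of $u(\cdot-q)$ on each dyadic cell of length $2^{-L}\le1/n$. On such a cell, $\|\mathrm{rem}\|$ is at most one plus three times the number of points in the cell shifted back by $q$. There are at most $2T$ cells, and each point count, shifted or not, has second moment at most 2. Therefore
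$$\mathbb E\sum_{k,i}\|\mathrm{rem}(U_{k,i})\|+n\,\mathbb E\int_0^K\|\mathrm{rem}(s)\|\,ds\lesssim T.\tag{12}$$

**The loss.** In epoch $k$, apply Lemma 1 to the independent pairs
$$\psi_i(z)=r_i\big(z+n[U_{k,i}-q]_+\mu_i\big),\qquad z_i=\tilde x_i\otimes\big(\sqrt L,\ (\eta_I(U_{k,i}))_I\big),$$
with $\hat u=\big(a_k/\sqrt L,\ (a_I)_I\big)$. We have $\|z_i\|^2\le10L$. Moreover, $\langle\hat u,z_i\rangle$ is the inner product of $\tilde x_i$ with the truncated expansion at $U_{k,i}$. Sum over $k$, using Cauchy–Schwarz, (11) and (12):
$$\Big|O_q-\frac1T\,\mathbb E\sum_i\int_0^K\ell_i(s-q)\,ds\Big|\lesssim\frac D{\sqrt n}+L\sqrt V .$$
The subtracted term equals $H$ when $q=0$ and is at most $H$ otherwise. Consequently
$$H+\sup_qO_q\lesssim O_0+\frac D{\sqrt n}+L\sqrt V.\tag{13}$$

**The size of the error.** Let $a_k'$ be the component of $a_k$ belonging to $e$. Fix $s$ and a dyadic interval $I$ in epoch $k$. The vector
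$$\sum_i\xi_i\,\eta_I(U_{k,i})\,\mathbf 1\{U_{k,i}<s\}$$
has independent terms. Its mean is zero because $\sum_i\xi_i=0$, so its second moment is at most $n|I|$. Cauchy–Schwarz at each level, together with (11) and (12), gives
$$\Big|\mathbb E\sum_{k,i:\,U_{k,i}<s}\big\langle\xi_i,\ e(U_{k,i}-q)-a_k'\big\rangle\Big|\lesssim TL\sqrt V.\tag{14}$$
In a completed epoch the terms involving $a_k'$ cancel. In the epoch containing $s$, the same variance bound shows that their expectation is at most $(n\,\mathbb E\|a_k'\|^2)^{1/2}$ in absolute value.

Summing (2) with comparator $0$ up to time $s$ gives
$$\|e(s)\|^2+2\sum_{U_{k,i}<s}\ell_i(U_{k,i})\le2\sum_{U_{k,i}<s}\langle\xi_i,e(U_{k,i})\rangle+4T .$$
Use (14) with $q=0$. Taking $s=K$ bounds $O_0$. Averaging over $s\in[0,K]$ gives $D^2\lesssim TL\sqrt V+\sqrt n\,D$. Since $n\le T$,
$$O_0\lesssim L\sqrt V,\qquad D^2\lesssim TL\sqrt V.\tag{15}$$

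**The oscillation.** We compare the run with one of its own earlier iterates, as in Shamir and Zhang (2013). Sum (2) over the steps in $[s-\delta,s)$, with comparator $e(s-\delta)$. Consider a step that reads example $i$ at time $U$, and put $q=U-(s-\delta)$. Since $h_{t,i}$ is nonnegative and nonincreasing in $t$, this step contributes at most
$$2\ell_i(U-q)+2\langle\xi_i,\ e(U)-e(U-q)\rangle+4$$
to $\|e(s)-e(s-\delta)\|^2$.

Integrate over all real $s$. For each step, $q$ ranges over $[0,\delta)$. Applying (14) to all $K$ epochs gives
$$\frac1{T\delta}\,\mathbb E\int\|e(s)-e(s-\delta)\|^2ds\lesssim\sup_qO_q+L\sqrt V .$$
The increment of the last coordinate of $u$ has mean zero and variance at most $n\delta$, so it adds at most 1 to $V$. With (13) and (15), we obtain
$$V\lesssim L\sqrt V+\sqrt{KL}\;V^{1/4}.$$
Thus $V\lesssim L^2+(KL)^{2/3}=R$.

Now (15) gives $O_0\lesssim L\sqrt R$, which is the second claim of part (a). Also (13) and (15) give $H+D^2/T\lesssim R$, and (10) yields the first claim. ∎

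### A.2 Arbitrary Orders

Fix an epoch. Let $t_i$ be the step at which it reads example $i$, and let $t'$ be the index of the iterate at its end. By (1), any two scaled errors in the epoch, including $e_{t'}$, are within $2n\sigma$ of each other. We claim that
$$\sum_i|\langle x_i,\ e_{t'}-e_{t_i}\rangle|\lesssim n^2\sigma^2L.\tag{16}$$

The multiples of $c$ in $e_{t'}-e_{t_i}$ contribute at most $n^2\sigma^2$, by (1). The rest is bounded by a sum $\sum_{t_i\le t_j}\gamma_i\gamma_j'\langle x_i,x_j\rangle$ with coefficients in $[-1,1]$. Its diagonal contributes at most $n\|X\|^2\le n^2\sigma^2$. For the other terms, halve the epoch recursively. Pairs separated by a split into parts of sizes $m_1$ and $m_2$ contribute at most $\|X\|^2\sqrt{m_1m_2}$. Each of the $L$ levels therefore contributes at most $n^2\sigma^2$. This proves (16).

Since $\sum_i\xi_i=0$ and $\|c\|\le\sigma$, (16) gives $\sum_i\langle\xi_i,e_{t_i}\rangle\lesssim n^2\sigma^2L$. Since $h_{t,i}$ is nonincreasing in $t$, it also gives
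$$\sum_ih_{t_i,i}(e_{t_i})\ge n\,h_{t'}(e_{t'})-O(n^2\sigma^2L).$$
Moreover $\|g_t\|^2\le4n\sigma^2$. Summing (2) with comparator $0$ over $k\le K$ epochs yields
$$\|e_{kn}\|^2+2n\sum_{k'\le k}h_{k'n}(e_{k'n})\lesssim Tn\sigma^2L .$$
For $kn\le t<(k+1)n$, we have $h_t(e_t)\le h_{kn}(e_{kn})+2n\sigma^2$ and $\|e_t\|^2\le2\|e_{kn}\|^2+8n^2\sigma^2$. Substituting in (4) proves part (b). ∎
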